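# A Short Determinantal Proof of Orlin's Theorem on Dynamic Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite directed graph $G$ with integer edge distances and real edge weights generates an infinite periodic graph, called its dynamic graph. Orlin proved that a maximum weight Q-matching of $G$ induces a matching of the dynamic graph with the largest possible average weight per period. His proof passes through a linear program, whose solution is established by an algorithm in a second paper.

We give a short self-contained proof. Its main step is an analogue of Gallai's lemma, obtained by differentiating the inverse of a modified Tutte matrix. The proof uses no blossoms, no linear programming and no reduction to periodic matchings.

## 1. Introduction

In this paper we reprove the main theorem of Orlin [1982a], which reduces the dynamic matching problem to the finite problem of finding a maximum weight Q-matching. We prove the theorem for all integer distances and all real weights, and we allow the competing matchings to be nonperiodic. We do not reprove the $O(|V|^3)$ algorithm that Orlin [1982b] gives for the finite problem.

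The original proof has three steps. A result of Orlin [1981] restricts attention to periodic matchings. Averaging over a period then gives a feasible point of a linear program that has an inequality for each odd connected neutral subgraph. Finally, this program is shown to be optimized at a Q-matching. The last step contains the difficulty. It is Theorem 3 of Orlin [1982b], where it is proved algorithmically. We know of no simpler proof in the literature. The closest later work known to us is that of Pap [2009], who describes the convex hull of the perfect 2-matchings whose odd circuits belong to a prescribed family.

Our proof has two steps. We first charge prices to the vertices until every vertex is missed by some optimal Q-matching. We then show that the edges whose weight is still positive form a neutral subgraph. The copies of such a subgraph fall apart into finite pieces, and the theorem follows by counting. Only elementary facts about determinants are assumed.

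## 2. Dynamic Graphs and Their Matchings

We use the terminology of Orlin [1982a]. Let $G=(V,E)$ be a finite directed graph, possibly with loops and parallel edges. Each edge $e$ has an integer *distance* $d(e)$ and a real *weight* $w(e)$. The *dynamic graph* $G^\infty$ is the undirected graph with a vertex $v^r$ for each $v\in V$ and $r\in\mathbb Z$. For each $e=(u,v)\in E$ and $r\in\mathbb Z$ it has an edge $e^r$ of weight $w(e)$ joining $u^r$ to $v^{r+d(e)}$. We call $v^r$ and $e^r$ *copies* of $v$ and $e$.

### Dynamic Matchings

A *matching* is a set of pairwise vertex-disjoint edges, none of them a loop. A *dynamic matching* is a matching of $G^\infty$. The $p$-th *window* is the set $\{v^r: v\in V,\ |r|\le p\}$, and $w^p(M)$ is the total weight of the edges of $M$ with both ends in this window. A dynamic matching $M$ is *average weight optimal* if every dynamic matching $M'$ satisfies

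$$\liminf_{p\to\infty}\ p^{-1}\bigl(w^p(M)-w^p(M')\bigr)\ge 0 .$$

Constants implied by $O(\cdot)$ depend only on $G$, $d$ and $w$.

## 3. Q-Matchings

### Paths and Circuits

A *path* $P=v_0,e_1,v_1,\dots,e_k,v_k$ of $G$ may traverse each edge forward or backward. Its weight is $w(P)=\sum_i w(e_i)$. Its distance is $d(P)=\sum_i\pm d(e_i)$, with a plus sign for each forward step and a minus sign for each backward step. The path is *simple* if its vertices are distinct. It is a *circuit* if $k\ge1$, $v_0=v_k$, and $v_1,\dots,v_k$ are distinct. We identify circuits that differ only in starting point or direction.

A circuit is *odd* or *even* according to the parity of $k$, so a loop is odd. It is *trivial* if it goes out and back along a single edge. It is *neutral* if its distance is zero, and *aneutral* otherwise.

A *Q-matching* (quasi-dynamic fractional matching) is a collection of vertex-disjoint circuits, each of which is either trivial, or odd and aneutral. Its weight is the sum of the weights of its circuits. It *misses* the vertices that lie on none of them. Let $q(G,w)$ be the maximum weight of a Q-matching. The empty collection is allowed, so $q(G,w)\ge0$. To *double* a matching of $G$ is to turn each of its edges into a trivial circuit. This gives a Q-matching of twice the weight.

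### The Induced Dynamic Matching

Let $C$ be an odd circuit of distance $s\ne0$. The copies of its edges form a 2-regular subgraph of $G^\infty$. Walking along this subgraph amounts to going repeatedly around $C$, and each round shifts the superscript by $s$. The components are therefore two-way infinite paths.

A Q-matching *induces* a dynamic matching as follows. Take every copy of the edge of each trivial circuit. For each odd circuit, take alternate edges on each of its infinite paths, choosing either alternation.

**Lemma 1** (Orlin). *If $M^*$ is induced by a Q-matching of weight $W$, then $w^p(M^*)=(2p+1)W/2+O(1)$.*

*Proof.* The edge $e$ of a trivial circuit contributes $2w(e)$ to $W$, and all of its copies are in $M^*$. An edge $e$ of an odd circuit of distance $s$ contributes $w(e)$ to $W$. Since the circuit is odd, exactly one of $e^r$ and $e^{r+s}$ is in $M^*$. Hence $M^*$ contains exactly half of any $2|s|$ consecutive copies of $e$. In either case the window contains $2p+1-O(1)$ consecutive copies of $e$. ∎

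## 4. Optimality of the Induced Matching

Lemmas 2, 3 and 4 concern only the finite graph $G$, and they hold for arbitrary real distances.

### A Determinant for Q-Matchings

Take an indeterminate $x_e$ for each edge, and let $F$ be the field of real rational functions in these indeterminates. Consider finite sums $\sum_\alpha c_\alpha t^\alpha$ with real exponents $\alpha$ and coefficients $c_\alpha\in F$. The *degree* of such a sum is its largest exponent with a nonzero coefficient, and $\deg 0=-\infty$. We work in the field of quotients of these sums, with $\deg(f/g)=\deg f-\deg g$.

By the quotient rule, applying $\partial/\partial x_e$ never raises the degree. A quotient of degree at most $0$ has a *limit* in $F$ as $t\to\infty$. This is the ratio of the leading coefficients if the degree is $0$, and is zero otherwise. Limits respect sums and products.

Let $J_{uv}$ be the $V\times V$ matrix with a $1$ in position $(u,v)$ and zeros elsewhere. Define

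$$B=I+\sum_{e=(u,v)\in E}x_e\,t^{w(e)}\bigl(2^{d(e)}J_{uv}-2^{-d(e)}J_{vu}\bigr).$$

Thus $B-I$ has one term for each forward or backward step along an edge. The product of the terms along a path $P$ is $\pm2^{d(P)}x^Pt^{w(P)}$, where $x^P=x_{e_1}\cdots x_{e_k}$. Reversing $P$ negates $d(P)$ and multiplies the sign by $(-1)^k$.

**Lemma 2.** *We have $\deg\det B=q(G,w)$. Every entry of $R=B^{-1}$ has degree at most $0$. If some maximum weight Q-matching misses $v$, then $\deg R_{vv}=0$.*

*Proof.* Expand the determinant over permutations, split each permutation into cycles, and group together the two directions of each nontrivial circuit. This gives

$$\det B=\sum_{\mathcal C}\ \prod_{C\in\mathcal C}c(C)\,x^Ct^{w(C)},$$

where $\mathcal C$ ranges over all collections of vertex-disjoint circuits. The vertices outside $\mathcal C$ take their entries from $I$. Here $c(C)=1$ for a trivial circuit, and

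$$c(C)=\pm\bigl(2^{d(C)}+(-1)^k\,2^{-d(C)}\bigr)$$

for a nontrivial circuit with $k$ edges. So $c(C)=0$ exactly when $C$ is odd and neutral.

Different collections give different monomials in the $x_e$. Hence $\deg\det B$ is the largest weight of a collection with no odd neutral circuit. A nontrivial even circuit splits into two matchings, and doubling the heavier one replaces the circuit without loss of weight. Therefore $\deg\det B=q(G,w)$. In particular, $B$ is invertible.

For $S\subseteq V$, let $B_S$ be obtained by deleting the rows and columns in $S$. This is the matrix of the graph $G-S$, so $\deg\det B_S=q(G-S,w)$. Since $R_{vv}=\det B_{\{v\}}/\det B$, we get

$$\deg R_{vv}=q(G-v,w)-q(G,w)\le 0,$$

with equality if some maximum weight Q-matching misses $v$.

For $a\ne b$, the cofactor $R_{ab}\det B$ collects the permutations that send $b$ to $a$. The rest of the cycle through $b$ is a path from $a$ to $b$. Thus

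$$R_{ab}\det B=\sum_P\pm2^{d(P)}x^Pt^{w(P)}\det B_{V(P)},$$

summed over the simple paths $P$ from $a$ to $b$. Such a path also splits into two matchings, and doubling the heavier one shows that $w(P)+q(G-V(P),w)\le q(G,w)$. Hence $\deg R_{ab}\le0$. ∎

### Missed Vertices Force Neutrality

**Lemma 3.** *Suppose that each vertex of $G$ is missed by some maximum weight Q-matching. Then every circuit whose edges all have positive weight is neutral.*

*Proof.* Let $K$ be the entrywise limit of $R$. By Lemma 2, $K$ exists and $K_{vv}\neq0$ for every $v$.

Let $e=(u,v)$ have positive weight, and let $a$ be any vertex. The $(a,v)$ entry of the identity $\partial R/\partial x_e=-R\,(\partial B/\partial x_e)\,R$ reads

$$\frac{\partial R_{av}}{\partial x_e}=-t^{w(e)}\bigl(2^{d(e)}R_{au}R_{vv}-2^{-d(e)}R_{av}R_{uv}\bigr).$$

The left side has degree at most $0$, and $w(e)>0$. So the expression in parentheses has negative degree, and its limit is zero:

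$$K_{av}K_{uv}=4^{d(e)}K_{au}K_{vv}. \tag{4.1}$$

The case $a=u$ gives $K_{uv}^2=4^{d(e)}K_{uu}K_{vv}\neq0$. Dividing the square of (4.1) by this equation and by $K_{vv}$, we obtain

$$\frac{K_{av}^2}{K_{vv}}=4^{d(e)}\,\frac{K_{au}^2}{K_{uu}}. \tag{4.2}$$

Now let $C$ be a circuit of positive edges, and let $a$ be a vertex of $C$. Applying (4.2) to each step around $C$, forward or backward, gives $K_{aa}=4^{d(C)}K_{aa}$. Since $K_{aa}\ne0$, it follows that $d(C)=0$. ∎

### Vertex Prices

Given prices $\pi:V\to\mathbb R_{\ge0}$, define the *reduced weight* of $e=(u,v)$ to be $w_\pi(e)=w(e)-\pi(u)-\pi(v)$. Write $\pi(V)=\sum_v\pi(v)$.

**Lemma 4.** *There are prices $\pi\geq 0$ such that*

$$q(G,w)=q(G,w_\pi)+2\pi(V) \tag{4.3}$$

*and each vertex is missed by some Q-matching of maximum reduced weight.*

*Proof.* The set of all $\pi\ge0$ satisfying (4.3) contains $0$. It is closed because $q$ is continuous in the weights, and bounded because $q(G,w_\pi)\ge0$. Choose $\pi$ in this set with $\pi(V)$ as large as possible.

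Suppose that every Q-matching of maximum reduced weight covers $v$. Raising $\pi(v)$ by $\varepsilon$ lowers the reduced weight of each Q-matching covering $v$ by $2\varepsilon$, and leaves the others unchanged. There are only finitely many Q-matchings, so for small $\varepsilon>0$ this lowers $q(G,w_\pi)$ by exactly $2\varepsilon$. Then (4.3) still holds, contrary to the choice of $\pi$. ∎

**Theorem 1** (Orlin). *Let $G$ be a finite directed graph with integer distances and real weights. Let $M^*$ be a dynamic matching induced by a maximum weight Q-matching of $G$. Then every dynamic matching $M$ satisfies*

$$w^p(M)\le w^p(M^*)+O(1).$$

*In particular, $M^*$ is average weight optimal. Its average weight per period is $q(G,w)/2$.*

*Proof.* Take $\pi$ from Lemma 4, and let $H$ be the spanning subgraph of $G$ formed by the edges with $w_\pi(e)>0$. By Lemma 3, applied to $w_\pi$, every circuit of $H$ is neutral. Summing distances along a spanning forest of $H$ therefore gives integers $h(v)$ such that $d(e)=h(v)-h(u)$ for every edge $e=(u,v)$ of $H$. Put

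$$V_r=\{v^{\,r+h(v)}:v\in V\}\qquad(r\in\mathbb Z).$$

Each copy of an edge of $H$ has both ends in a single set $V_r$, and at most $2p+1+O(1)$ of these sets meet the $p$-th window.

Consider the edges of $M$ inside the window. Write the weight of each as its reduced weight plus the prices of its two ends.

- Each vertex of the window is used at most once, so the prices total at most $(2p+1)\pi(V)$.
- Copies of edges outside $H$ have reduced weight at most $0$.
- The remaining edges are distributed among the sets $V_r$. Since $V_r$ contains just one copy of each vertex, those in $V_r$ correspond to a matching of $G$. By doubling, their total reduced weight is at most $q(G,w_\pi)/2$.

Adding these bounds and using (4.3), we get

$$w^p(M)\le(2p+1)\bigl(\pi(V)+\tfrac12q(G,w_\pi)\bigr)+O(1)=\tfrac12(2p+1)\,q(G,w)+O(1). \tag{4.4}$$

By Lemma 1, the right side equals $w^p(M^*)+O(1)$. ∎

## 5. Remarks on the Method

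Orlin's proof bounds the contribution of a neutral subgraph by odd set inequalities, in the manner of Edmonds [1965]. We never need to describe the matchings of $H$, because each of them is already a Q-matching once it is doubled. All that has to be shown is that $H$ is neutral.

The ingredients have classical sources. Lemma 3 is modeled on the lemma of Gallai [1963], which says that a connected graph in which every vertex is missed by some maximum matching is factor-critical. Lovász [1979] used an argument of this kind to derive Edmonds' polytope theorem. Lowering the weights at a vertex covered by every optimal solution, as in Lemma 4, is also a standard device; compare Schrijver [1983].

The matrix $B$ is a variant of the matrix of Tutte [1947]. In the determinant of Tutte's matrix, every odd circuit cancels against its reverse. The factors $2^{\pm d(e)}$ confine this cancellation to the neutral ones. Similar multipliers are used for periodic dimer models by Kenyon, Okounkov and Sheffield [2006]. Recording weights as exponents is familiar from Karp, Upfal and Wigderson [1986]. Geelen [2000] studies the Tutte matrix by varying one entry at a time, and Gabow and Sankowski [2013] obtain dual solutions of matching problems by algebraic means.

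Our contribution is Lemma 3, with its proof by differentiation, and the resulting route to Theorem 1. The argument is not an algorithm.

## 6. An Application to Higher Dimensions

Suppose now that distances and superscripts lie in $\mathbb Z^k$. Define $G^\infty$ and Q-matchings as before, calling a circuit neutral if its distance is the zero vector. For bipartite $G$, Fricke [2016] and the MIT-ULB CompGeom Group [2025] show that if $G^\infty$ has a perfect matching, then it has a translation-invariant one. The proof above gives a counterpart for general graphs.

**Corollary 1.** *For a finite directed graph $G$ with distances in $\mathbb Z^k$, the graph $G^\infty$ has a perfect matching if and only if some Q-matching covers every vertex of $G$. In that case $G^\infty$ has a perfect matching invariant under $N\mathbb Z^k$ for some $N\ge1$.*

*Proof.* Suppose that $G^\infty$ has a perfect matching $M$, and give every edge weight $1$. An injective additive map $\mathbb Z^k\to\mathbb R$ does not change which circuits are neutral, so Lemmas 3 and 4 apply. Repeat the derivation of (4.4), with $h(v)\in\mathbb Z^k$ and with the window $\{v^r:r\in[-p,p]^k\}$. This gives

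$$w^p(M)\le\tfrac12(2p+1)^kq(G,w)+O(p^{k-1}).$$

Since $M$ is perfect, $w^p(M)=\tfrac12(2p+1)^k|V|-O(p^{k-1})$. Hence $q(G,w)\ge|V|$. With unit weights, the weight of a Q-matching is the number of vertices it covers, so some Q-matching covers $V$.

Conversely, a Q-matching covering $V$ induces a perfect matching of $G^\infty$. It remains to choose the alternations periodically. For each odd circuit $C$, fix an edge $e$ of $C$ and an index $i$ such that the $i$-th coordinate $s$ of $d(C)$ is nonzero. Take $e^r$ exactly when $\lfloor r_i/|s|\rfloor$ is even. One round of $C$ changes this integer by $\pm1$, so the rule determines an alternation on each infinite path. The resulting matching is invariant under $N\mathbb Z^k$ whenever $N$ is a common multiple of the numbers $2|s|$. ∎

## References

Edmonds, J. 1965. Maximum Matching and a Polyhedron with 0,1-Vertices. *Journal of Research of the National Bureau of Standards* 69B, 125–130.

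Fricke, J. 2016. Symmetric Graphs Have Symmetric Matchings. arXiv:1607.07426.

Gabow, H. N. and P. Sankowski. 2013. Algebraic Algorithms for b-Matching, Shortest Undirected Paths, and f-Factors. arXiv:1304.6740.

Gallai, T. 1963. Neuer Beweis eines Tutte'schen Satzes. *Magyar Tudományos Akadémia Matematikai Kutató Intézetének Közleményei* 8, 135–139.

Geelen, J. F. 2000. An Algebraic Matching Algorithm. *Combinatorica* 20, 61–70.

Karp, R. M., E. Upfal and A. Wigderson. 1986. Constructing a Perfect Matching Is in Random NC. *Combinatorica* 6, 35–48.

Kenyon, R., A. Okounkov and S. Sheffield. 2006. Dimers and Amoebae. *Annals of Mathematics* 163, 1019–1056.

Lovász, L. 1979. Graph Theory and Integer Programming. *Annals of Discrete Mathematics* 4, 141–158.

MIT-ULB CompGeom Group, Z. Abel, H. Akitaya, L. Chung, E. D. Demaine, J. Diomidova, D. Hendrickson, S. Langerman and J. Lynch. 2025. Undecidability of Tiling with a Tromino. arXiv:2509.07906.

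Orlin, J. B. 1981. The Complexity of Dynamic Languages and Dynamic Optimization Problems. *13th Annual ACM Symposium on Theory of Computing*, 218–227.

Orlin, J. B. 1982a. Dynamic Matchings and Quasi-Dynamic Fractional Matchings, Part I. Working Paper 1331-82, MIT Sloan School of Management. Published in *Networks* 13(4), 1983.

Orlin, J. B. 1982b. Dynamic Matchings and Quasi-Dynamic Fractional Matchings, Part II. Working Paper 1332-82, MIT Sloan School of Management. Published in *Networks* 13(4), 1983.

Pap, G. 2009. Weighted Restricted 2-Matching. *Mathematical Programming* 119, 305–329.

Schrijver, A. 1983. Short Proofs on the Matching Polyhedron. *Journal of Combinatorial Theory, Series B* 34, 104–108.

Tutte, W. T. 1947. The Factorization of Linear Graphs. *Journal of the London Mathematical Society* 22, 107–111.
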